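# How large must the Lagrangian–DNN parameter be? A worst-case bound doubly exponential in the square of the matrix order

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lagrangian–DNN relaxation of Kim, Kojima and Toh approaches the doubly nonnegative (DNN) bound of a quadratic optimization problem as a single parameter $\lambda$ tends to infinity. We determine how large $\lambda$ must be in the worst case. For matrix order $n$ and integer data bounded by $\Delta$, with $n$ large and $\Delta$ at least a fixed power of $n$, the least parameter that guarantees absolute error at most 1 is $\Delta^{2^{\Theta(n^2)}}$. The lower bound holds for linearly constrained binary problems whose DNN relaxation is exact, whose error eventually decays as $O(1/\lambda)$, and whose Lagrangian–completely positive relaxation is exact for a polynomially bounded $\lambda$. In the same range of $n$ and $\Delta$, the construction gives strictly feasible linear matrix inequalities of order at most $n$ all of whose solutions have norm $\Delta^{2^{\Omega(n^2)}}$. This raises the top exponent in Khachiyan's example from order $n$ to the optimal order $n^2$.

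**Keywords** Lagrangian–conic relaxation · Doubly nonnegative cone · Binary quadratic optimization · Penalty parameter · Bit complexity of semidefinite programs

**Mathematics Subject Classification** 90C20 · 90C22 · 90C60

## 1 Introduction

Our subject is the quadratic optimization problem (QOP)

$$\zeta:=\min\left\{u^TQu+2c^Tu \;\middle|\; u\in\mathbb R^{n-1}_+,\ Au+b=0,\ u_iu_j=0\ ((i,j)\in\mathcal E)\right\},\tag{1}$$

where $\mathcal E$ is a set of pairs $i<j$. Throughout, (1) is feasible and the polyhedron $\{u\ge0: Au+b=0\}$ is bounded. A binary variable $x$ is modeled by $x,v\ge0$, $x+v=1$ and $xv=0$.

Arima, Kim and Kojima [1] collected the constraints of such a problem in one penalty term with weight $\lambda$, and obtained a Lagrangian relaxation over the completely positive (CPP) cone. Kim, Kojima and Toh [8] made the approach practical by passing to the doubly nonnegative (DNN) cone of order $n$; see also [2]. They proved that the resulting bound $\eta(\lambda)$ increases to the DNN bound $\eta$ as $\lambda\to\infty$. Their algorithm fixes a sufficiently large $\lambda$ at the start. Their convergence proof uses compactness and does not say which values suffice.

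Large numbers are known to occur in semidefinite programming. Khachiyan's example, studied in depth by Pataki and Touzov [12], imposes $y_1\ge\Delta$ and $y_{i+1}\ge y_i^2$. Each squaring occupies its own diagonal block, so a matrix of order $n$ forces a solution of size $\Delta^{2^{\Theta(n)}}$. O'Donnell [11] and Raghavendra and Weitz [14] used repeated squaring to force large coefficients in sum-of-squares certificates, also in the presence of binary constraints. The upper bound of Porkolab and Khachiyan [13] for a linear matrix inequality (LMI) of order $n$ in $k$ variables is $\Delta^{n^{O(\min\{k,n^2\})}}$. To our knowledge, no lower bound with a top exponent superlinear in $n$ was known, even for general LMIs.

A second line of work concerns Hölder error bounds. For the semidefinite and DNN cones their exponent is at least $2^{-n}$ [9,16], and it is governed by the singularity degree. Hu [6,7] recently determined the worst-case singularity degree of several relaxations of binary programs. These results might suggest that $\lambda=\Delta^{2^{O(n)}}$ is always enough. However, the exponent of an error bound does not control its constant.

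We show that the correct order is $\Delta^{2^{\Theta(n^2)}}$, for large $n$ and for $\Delta$ at least a fixed power of $n$. The upper bound is a short application of quantifier elimination. The main contribution is a family of binary QOPs with $O(n)$ linear constraints and the following features:

- The DNN relaxation is exact, but $\eta(\lambda)\le\zeta-3$ for all $\lambda$ up to $\Delta^{2^{\Omega(n^2)}}$. Writing an adequate $\lambda$ in binary takes far more digits than there are binary vectors to enumerate.
- The error is eventually $O(1/\lambda)$, so the delay is not caused by a small convergence exponent.
- The Lagrangian–CPP relaxation is exact for a $\lambda$ polynomial in $n$ and $\Delta$. The delay therefore comes from replacing the CPP cone by the DNN cone.

The construction has three steps. First, one product of matrices of order $O(n)$ performs $\Omega(n^2)$ successive squarings, with all unwanted terms negligible. The choice of entries is modeled on Strassen's degeneration of matrix multiplication to independent scalar products [15].

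Second, a primal–dual semidefinite system enforces this nonconvex recursion exactly. This step is related to the local exactness of semidefinite relaxations [4] and to the semidefinite encoding of arithmetic circuits by Tarasov and Vyalyi [17].

Third, the $\Omega(n^2)$ intermediate results must be routed to their next positions with only $O(n)$ variables of (1). We do this with Walsh–Hadamard matrices and zero patterns. The underlying identity is a form of the standard decomposition of a swap into three controlled-NOT gates [10].

Section 2 fixes the notation and states the known results that we use. The theorems are given in Sect. 3, together with the proofs of the upper bounds. Section 4 contains the construction, and Sect. 5 derives the lower bounds. Section 6 closes the paper.

## 2 Preliminaries

### 2.1 Notation and symbols

We write $\mathbb S^n_+$ for the positive semidefinite cone, $\mathbb N$ for the cone of symmetric entrywise nonnegative matrices, and $\mathbb C^*$ for the convex hull of $\{xx^T:x\in\mathbb R^n_+\}$. The DNN cone is $\mathbb S^n_+\cap\mathbb N$. For matrices of equal shape, $Y\bullet Z=\operatorname{tr}(Y^TZ)$, and $Y\circ Z$ is the entrywise product. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The vector of ones is $e$, the $i$th unit vector is $e_i$, $J=ee^T$, and $[k]=\{1,\dots,k\}$. Constants hidden in $O(\cdot)$ are absolute, except in the rate $O(1/\lambda)$.

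For integers $n,\Delta\ge2$, let $\mathcal Q(n,\Delta)$ be the class of QOPs (1) with at most $n-1$ variables, at most $n$ equations, and integer data of absolute value at most $\Delta$.

### 2.2 The Lagrangian–conic relaxation

Define symmetric matrices $Q_0,H_0,H_1$ by their quadratic forms in $(u_0,u)$, which are respectively

$$u^TQu+2u_0c^Tu,\qquad u_0^2,\qquad \|Au+u_0b\|^2+\sum_{(i,j)\in\mathcal E}u_iu_j .$$

For a cone $\mathbb K$, put

$$\eta(\mathbb K)=\inf\{Q_0\bullet X\mid X\in\mathbb K,\ H_0\bullet X=1,\ H_1\bullet X=0\},$$

$$\eta(\lambda,\mathbb K)=\inf\{(Q_0+\lambda H_1)\bullet X\mid X\in\mathbb K,\ H_0\bullet X=1\}.$$

We omit $\mathbb K$ when it is the DNN cone. By [8, Lemmas 1–3], $\eta$ is finite, $\eta\le\zeta$, the function $\eta(\lambda)$ is nondecreasing, and

$$\eta=\lim_{\lambda\to\infty}\eta(\lambda)=\sup\{y\mid Q_0+\lambda H_1-yH_0\in\mathbb S^n_++\mathbb N\text{ for some }\lambda\}.\tag{2}$$

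If $X$ is the Gram matrix of vectors $\hat u_0,\dots,\hat u_{n-1}$, then

$$H_1\bullet X=\sum_l\Big\|b_l\hat u_0+\sum_jA_{lj}\hat u_j\Big\|^2+\sum_{(i,j)\in\mathcal E}\langle\hat u_i,\hat u_j\rangle.\tag{3}$$

All terms on the right are nonnegative when $X$ is DNN.

### 2.3 A bound from real algebraic geometry

**Lemma 1** *Consider $O(k)$ polynomial equations and inequalities in $(\rho,w)\in\mathbb R\times\mathbb R^k$. Suppose that they have degree at most 3 and integer coefficients of bit length at most $L$. Then every boundary point of the set of $\rho$ for which a solution $w$ exists has absolute value at most $2^{L2^{O(k)}}$.*

*Proof* Apply quantifier elimination [3, Theorem 14.16] with one block of $k$ quantified variables and one free variable. It describes the set by sign conditions on univariate integer polynomials whose coefficients have bit length $L2^{O(k)}$. A boundary point is a root of a nonzero polynomial in this description. Cauchy's root bound gives the claim. □

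## 3 Main results

There are absolute constants $c_0,C_0>0$ for which the following three theorems hold.

### 3.1 The size of the Lagrangian parameter

**Theorem 1** *Let $n\ge C_0$ and $\Delta\ge n^{C_0}$. There is a QOP in binary variables with linear equations and inequalities which, after slack variables are added, belongs to $\mathcal Q(n,\Delta)$ and has the following properties.*

*(i) $\eta=\zeta=0$.*

*(ii) $\eta(\lambda)\le-3$ for every $\lambda\le\Delta^{2^{c_0n^2}}$.*

*(iii) $\eta(\lambda)\ge-\kappa/\lambda$ for all sufficiently large $\lambda$, where $\kappa$ depends on the instance.*

*(iv) $\eta(\lambda,\mathbb C^*)=0$ for every $\lambda\ge25n^2\Delta^3$.*

The proof occupies Sects. 4 and 5. The next theorem shows that the order $n^2$ in (ii) cannot be increased.

**Theorem 2** *For every QOP in $\mathcal Q(n,\Delta)$ and every $\lambda\ge\Delta^{2^{C_0n^2}}$, we have $\eta-\eta(\lambda)\le1/\Delta$.*

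*Proof* By (2), the set of $\lambda$ with $\eta(\lambda)<\eta-1/\Delta$ is bounded above. Also by (2), $\lambda$ lies in this set exactly when there are square matrices $Z,Z'$ and numbers $\lambda',y$ such that

$$ZZ^T\in\mathbb N,\qquad H_0\bullet ZZ^T=1,\qquad Q_0+\lambda'H_1-yH_0-Z'Z'^T\in\mathbb N,$$

$$(Q_0+\lambda H_1)\bullet ZZ^T<y-1/\Delta .$$

These are $O(n^2)$ conditions of degree at most 3 in $O(n^2)$ variables. After denominators are cleared, their coefficients have bit length $O(\log(n\Delta))$. If the set is nonempty, Lemma 1 bounds its supremum by $\Delta^{2^{O(n^2)}}$. □

Let $\Lambda(n,\Delta)$ be the infimum of the $\lambda\ge0$ for which $\eta-\eta(\lambda)\le1$ throughout $\mathcal Q(n,\Delta)$. For $n\ge C_0$ and $\Delta\ge n^{C_0}$, the two theorems give

$$\Delta^{2^{c_0n^2}}\le\Lambda(n,\Delta)\le\Delta^{2^{C_0n^2}}.$$

### 3.2 The size of solutions of linear matrix inequalities

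**Theorem 3** *Consider LMIs $F_0+\sum_iy_iF_i\succeq O$ of order at most $n$, with integer entries of absolute value at most $\Delta$, where $n,\Delta\ge2$.*

*(i) If $n\ge C_0$ and $\Delta\ge n^{C_0}$, there is such an LMI that is strictly feasible and whose solutions all satisfy $\|y\|_1\ge\Delta^{2^{c_0n^2}}$.*

*(ii) Every feasible LMI of this kind has a solution with $\|y\|_1\le\Delta^{2^{C_0n^2}}$.*

*Proof* Assertion (i) is proved in Sect. 5.5. For (ii), keep a maximal linearly independent subset of $F_1,F_2,\dots$ and set the other variables to zero. The LMI remains feasible and has at most $n^2$ variables. Consider the set of $\rho$ for which $F_0+\sum_iy_iF_i=ZZ^T$ and $\|y\|^2\le\rho$ have a solution $(y,Z)$. Lemma 1 bounds its infimum by $\Delta^{2^{O(n^2)}}$, and $\|y\|_1\le n\|y\|$. □

## 4 The construction

Let $h\ge2$ be a power of two, and set

$$q=4h,\qquad p=q^2,\qquad N=h^4=p^2/256.$$

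Let $\tau\ge\max\{p,64\}$ be an integer, and set $\varepsilon=\tau^{-2^{N-2}}$. We construct a semidefinite system of order $O(p)$ that has no solution but can be satisfied up to an error $\varepsilon$.

### 4.1 Exchanging a row index with a column index

Index the rows and columns of a $p\times p$ matrix by pairs in $[q]^2$. Define the isometry $\mathcal T$ by

$$\mathcal T(U)[(i_1,i_2),(j_1,j_2)]=U[(i_1,j_1),(i_2,j_2)].$$

We express $\mathcal T$ through a bounded number of matrix multiplications and sign changes.

Identify $[q]$ with a vector space over $\mathbb F_2$, and let $\Omega[i,j]=(-1)^{i\cdot j}$ be the Walsh–Hadamard matrix. Put

$$\Sigma[(i_1,i_2),(j_1,j_2)]=\Omega[i_2,j_1],\qquad \Phi(U)=q^{-1}\,\Sigma\circ\big((I\otimes\Omega)\,U\,(\Omega\otimes I)\big).$$

**Lemma 2** $\mathcal T=\Phi^3$.

*Proof* Fix $i_1$ and $j_2$, and consider the $q\times q$ slice $V$ indexed by $(i_2,j_1)$. On this slice $\mathcal T$ acts by transposition, and $\Phi$ acts by $\phi(V)=q^{-1}\Omega\circ(\Omega V\Omega)$. By linearity it suffices to treat $V=e_ae_b^T$. The sum $\sum_i(-1)^{i\cdot j}$ equals $q$ for $j=0$ and vanishes otherwise. We obtain in turn

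$$\phi(V)[i,j]=q^{-1}(-1)^{i\cdot j+a\cdot i+b\cdot j},\qquad \phi^2(V)[i,j]=q^{-1}(-1)^{a\cdot b+b\cdot i+a\cdot j},\qquad \phi^3(V)=e_be_a^T.\qquad\square$$

### 4.2 Many squarings in one matrix product

From now on, the elements of $[q]$ are ordinary integers. Order the label set

$$\mathcal I=\{(d,k):1\le d\le h,\ h+1\le k\le2h\}$$

lexicographically. We consider $h^2\times h^2$ arrays $\xi$ with rows and columns indexed by $\mathcal I$. We list their entries row by row as $\xi_1,\dots,\xi_N$.

Define $p\times h^2$ zero–one matrices $P$ and $R$ as follows. Column $(d,k)$ of $P$ has its ones in rows $(k,k-d)$ and $(k,k+d)$. Column $(d,k)$ of $R$ has a single one, in row $(k-d,k+d)$. Then $P^TP=2I$ and $R^TR=I$.

Let $S$ be the $h^2\times h^2$ matrix with ones on its subdiagonal and zeros elsewhere. Define

$$\mathcal P(\xi)=\mathcal T(P\xi P^T),\qquad \mathcal R(W)=R^T\mathcal T(W)R,\qquad \mathcal S(\xi)=\xi S^T+S\xi e_{h^2}e_1^T .$$

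The map $\mathcal S$ sends $(\xi_1,\dots,\xi_N)$ to $(0,\xi_1,\dots,\xi_{N-1})$. Moreover,

$$\|\mathcal P(\xi)\|=2\|\xi\|,\qquad\|\mathcal R(W)\|\le\|W\|,\qquad\|\mathcal S(\xi)\|\le\|\xi\|.\tag{4}$$

**Lemma 3** *Let $g(\xi)=\mathcal R\big(\mathcal P(\xi)^T\mathcal P(\xi)\big)$. For each $a\in[N]$,*

$$g(\xi)_a=\xi_a^2+\sum_{(b,c)\in\mathcal J_a}\xi_b\xi_c ,$$

*where every pair $(b,c)\in\mathcal J_a$ has $b>a$, and no two pairs in $\mathcal J_a$ have the same $c$.*

*Proof* Entries of $\xi$ with a label outside $\mathcal I$ are read as zero. The definitions give

$$\mathcal P(\xi)[(k_1,k_2),(j_1,j_2)]=\xi\big[(|j_1-k_1|,k_1),(|j_2-k_2|,k_2)\big],$$

$$\mathcal R(W)[(d_1,k_1),(d_2,k_2)]=W[(k_1-d_1,k_2-d_2),(k_1+d_1,k_2+d_2)].$$

Let $a$ be the position $[(d_1,k_1),(d_2,k_2)]$. Row $(k_1+l_1,k_2+l_2)$ of $\mathcal P(\xi)$ contributes to $g(\xi)_a$ the term

$$\xi\big[(|d_1+l_1|,k_1+l_1),(|d_2+l_2|,k_2+l_2)\big]\cdot\xi\big[(|d_1-l_1|,k_1+l_1),(|d_2-l_2|,k_2+l_2)\big].$$

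For $l_1=l_2=0$ this is $\xi_a^2$. If $l_1\ne0$, the row label of one factor begins with $d_1+|l_1|>d_1$. If $l_1=0$ and $l_2\ne0$, both factors have row label $(d_1,k_1)$, and the column label of one begins with $d_2+|l_2|>d_2$.

Hence every other term that is not identically zero has a factor $\xi_b$ with $b>a$. The labels of its remaining factor determine $(l_1,l_2)$. □

Let $\xi^0$ be the array with entries $(1/\tau,0,\dots,0)$.

**Lemma 4** *The equation $\xi=\xi^0+\mathcal S(g(\xi))$ has a solution $\xi^*$ with $\|\xi^*\|\le2/\tau$ and $0<\xi^*_N\le\varepsilon$.*

*Proof* Put $\omega_a=\frac12(2/\tau)^{2^{a-1}}$. Then $\omega_1=1/\tau$ and $\omega_{a+1}=2\omega_a^2\le\omega_a/2$, so $\sum_a\omega_a\le2/\tau$. On the box $\{\xi:0\le\xi_a\le\omega_a\ (a\in[N])\}$, Lemma 3 gives

$$0\le g(\xi)_a\le\omega_a^2+\frac2\tau\,\omega_{a+1}\le\omega_{a+1}\qquad(a<N).$$

Thus $\xi\mapsto\xi^0+\mathcal S(g(\xi))$ maps the box into itself. It has a fixed point $\xi^*$ there by Brouwer's theorem.

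Since $\xi_1^*=1/\tau$ and $\xi^*_{a+1}\ge(\xi_a^*)^2$, all entries of $\xi^*$ are positive. Finally, $2/\tau\le\tau^{-1/2}$ implies $\omega_N\le\varepsilon$. □

### 4.3 A semidefinite system that enforces the recursion

Let $\mathcal M=\mathcal P\mathcal S\mathcal R$, a linear map on $\mathbb R^{p\times p}$, and let $\mathcal M^*$ be its adjoint. By (4), both have operator norm at most 2. Put

$$U_0=\mathcal P(\xi^0),\qquad U^*=\mathcal P(\xi^*),\qquad W^*=(U^*)^TU^*.$$

Lemma 4 gives

$$U^*=U_0+\mathcal M(W^*),\qquad\|U^*\|\le4/\tau\le1/16.\tag{5}$$

Consider the following system in $p\times p$ matrices $U,V,W,Y_1,Y_2$:

$$Z:=\begin{pmatrix}I&U\\U^T&W\end{pmatrix}\succeq O,\qquad U=U_0+\mathcal M(W),\tag{6}$$

$$Y:=\begin{pmatrix}Y_1&-V\\-V^T&Y_2\end{pmatrix}\succeq O,\qquad Y_2=I+\mathcal M^*(V)+\mathcal M^*(V)^T,\tag{7}$$

$$\operatorname{tr}W+\operatorname{tr}Y_1-2U_0\bullet V=0.\tag{8}$$

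**Lemma 5** *System (6)–(8) has a solution whose entries have absolute value at most 2. Every solution satisfies $U=U^*$.*

*Proof* For any $Z$ satisfying (6) and any $Y$ satisfying (7),

$$Y\bullet Z=\operatorname{tr}Y_1-2V\bullet U+\operatorname{tr}W+2V\bullet\mathcal M(W)=\operatorname{tr}W+(\operatorname{tr}Y_1-2U_0\bullet V).\tag{9}$$

So (8) says that $Y\bullet Z=0$.

Consider the affine map

$$D\mapsto\mathcal M^*(U^*+U^*D)+\mathcal M^*(U^*+U^*D)^T$$

on symmetric matrices. By (5), its Lipschitz constant is at most $1/4$, and its value at $O$ has norm at most $1/4$. It therefore has a fixed point $D$ with $\|D\|\le1/3$. In particular, $I+D$ is positive definite. Set

$$Z^*=\begin{pmatrix}I&U^*\\(U^*)^T&W^*\end{pmatrix},\qquad E=\begin{pmatrix}U^*\\-I\end{pmatrix},\qquad Y^*=E(I+D)E^T .$$

Then $Z^*$ satisfies (6) by (5). The matrix $Y^*$ satisfies (7) with $Y_2=I+D$ and $V=U^*(I+D)$. Since $Z^*E=O$, equation (8) holds too. The bounds on $U^*$ and $D$ give the bound on the entries.

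Now let $(Z,Y)$ be any solution. The right side of (9) is a function of $Z$ plus a function of $Y$. Hence

$$Y^*\bullet Z+Y\bullet Z^*=Y\bullet Z+Y^*\bullet Z^*=0 .$$

Both terms on the left are nonnegative, so $Y^*\bullet Z=0$. As $I+D$ is positive definite, this forces $ZE=O$. The first block row of this equation reads $U^*-U=O$. □

One entry of $U^*$ equals $\xi_N^*$. Let $(\star)$ denote (6)–(8) together with the equation that sets the corresponding entry of $U$ to zero. By Lemmas 4 and 5, $(\star)$ has no solution. The pair $(Z^*,Y^*)$ violates only the added equation, and does so by at most $\varepsilon$.

### 4.4 Reduction to linear relations and zero entries

System $(\star)$ has $\Theta(p^2)$ scalar equations. The next lemma expresses all of them by orthogonality conditions on only $O(p)$ linearly related vectors.

**Lemma 6** *There is an absolute integer constant $C_1$ with the following property, where $\beta=\tau^{C_1}$. There exist an integer $m$ with $2\le m\le C_1p$, a simple graph with edge set $\mathcal F$ on $[m]$, and an integer matrix $B$ with $m$ columns, fewer than $m$ rows and entries of absolute value at most $\beta$, such that:*

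*(i) If $G\in\mathbb S^m_+$, $BG=O$ and $G_{ij}=0$ for all $ij\in\mathcal F$, then $G=O$.*

*(ii) Some $\widetilde G\in\mathbb S_+^m$ satisfies $B\widetilde G=O$, $\widetilde G_{11}=1$, $|\widetilde G_{ij}|\le\varepsilon$ for $ij\in\mathcal F$, and $|\widetilde G_{ij}|\le\beta$ for all $i,j$.*

*Proof* Call a matrix equation *elementary* if it has the form

$$M\circ\Big(\sum_\nu A_\nu U_\nu B_\nu-C\Big)=O.\tag{10}$$

Here $M$ is a zero–one matrix, $A_\nu,B_\nu,C$ are integer matrices, and each $U_\nu$ is an unknown matrix or the transpose of one. Each unknown is either free or required to be positive semidefinite.

We rewrite $(\star)$ in several steps. At every stage there are $O(1)$ unknowns, equations and terms. All matrices have $O(p)$ rows and columns, and all coefficients are bounded by $\tau^{O(1)}$. The approximate solution is carried along, with entries bounded by $\tau^{O(1)}$ and with the same single error.

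*Step 1: elementary equations.* Take $Z$ and $Y$ as positive semidefinite unknowns. Their blocks are terms of the kind allowed in (10), and fixing a block to $I$ is an elementary equation.

By Lemma 2, $\mathcal M$ is a composition of $O(1)$ maps of the two types

$$U\mapsto A_1UB_1+A_2UB_2,\qquad U\mapsto q^{-1}\Sigma\circ U,$$

with integer matrices $A_\nu,B_\nu$. Both types are closed under taking adjoints, so the same is true of $\mathcal M^*$. Introduce a free unknown for each intermediate result.

A map of the first type takes one elementary equation. The relation $U'=q^{-1}\Sigma\circ U$ takes two:

$$\tfrac12(J+\Sigma)\circ(qU'-U)=O,\qquad \tfrac12(J-\Sigma)\circ(qU'+U)=O.$$

Equations containing $U_0$ are multiplied by $\tau$ to make their coefficients integers.

Equation (8) says that $U'=\tau(W+Y_1-2U_0^TV)$ has trace zero. With one more free unknown $D'$, this is expressed by

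$$I\circ(D'-U')=O,\qquad(J-I)\circ D'=O,\qquad e^TD'e=0.$$

The last equation of $(\star)$ is already elementary.

*Step 2: semidefinite unknowns.* Replace each occurrence of an unknown by a new free copy, and add the equation stating that the copy equals the original. Now no unknown occurs twice in one equation.

Next, represent each free unknown $U$ as the off-diagonal block of a new positive semidefinite unknown. Both $U$ and $U^T$ are blocks of this matrix, so transposes disappear. In the approximate solution, take both diagonal blocks to be $\|U\|I$. Denote the resulting unknowns by $W_1,\dots,W_r$. All of them are positive semidefinite.

*Step 3: homogenization.* Add a positive semidefinite unknown $W_0$ whose order is the largest number of rows of a constant term $C$. Impose

$$(J-I)\circ W_0=O,\qquad I\circ\big((I+ee_1^T)W_0(I-e_1e^T)\big)=O.$$

These equations say that $W_0=\sigma I$ for some $\sigma\ge0$. Replace each constant term $C$ by $(I\ \ O)W_0(I\ \ O)^TC=\sigma C$. In the approximate solution, $\sigma=1$.

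Choose an integer $\rho\le\tau^{O(1)}$ that is at least the value of $\sum_{\nu\ge1}\operatorname{tr}W_\nu$ at the approximate solution. Add positive semidefinite unknowns $D_0,\dots,D_r$, with $D_0$ of order one, and the equations

$$(J-I)\circ D_\nu=O,\qquad I\circ(D_\nu-W_\nu)=O\qquad(\nu\ge1),$$

$$D_0+\sum_{\nu\ge1}e^TD_\nu e-\rho\,e_1^TW_0e_1=0.$$

The approximate solution extends so that these equations hold exactly.

A solution with $\sigma>0$, divided by $\sigma$, would give a solution of $(\star)$. If $\sigma=0$, the last group of equations forces every unknown to vanish. Hence the homogeneous system has only the zero solution.

*Step 4: one Gram matrix.* Place all unknowns, with $W_0$ first, on the diagonal of a block diagonal matrix $\overline W$ of order $k=O(p)$. Since no unknown occurs twice in an equation, each equation now reads

$$M\circ(A'\,\overline W A''^T)=O.$$

Here $A'$ consists of the blocks $A_\nu$ placed side by side, and $A''$ of the blocks $B_\nu^T$, with zero blocks for absent unknowns.

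Stack the matrices $A'$ and $A''$ of all equations into one matrix $L'$. Put

$$L=\begin{pmatrix}I\\L'\end{pmatrix}\in\mathbb Z^{m\times k},\qquad B=(L'\ \ -I).$$

Then $m=O(p)$. The positive semidefinite matrices $G$ with $BG=O$ are exactly the matrices $L\overline WL^T$ with an arbitrary $\overline W\in\mathbb S^k_+$.

Let $\mathcal F$ contain every pair in $[k]$ whose members lie in different diagonal blocks. For each equation and each position with $M_{ij}=1$, let $\mathcal F$ also contain the pair of rows of $L$ occupied by row $i$ of $A'$ and row $j$ of $A''$.

The conditions $G_{ij}=0$ $(ij\in\mathcal F)$ say that $\overline W$ is block diagonal and that its blocks solve the homogeneous system. This proves (i). The approximate solution gives (ii). □

## 5 Proofs of the lower bounds

Put $C_2=3C_1+1$. Let $n$ be sufficiently large and let $\Delta\ge n^{C_2}$. Choose $h$ as the largest power of two with $112C_1h^2\le n$, and let $\tau=\lfloor\Delta^{1/C_2}\rfloor$. Then $\tau\ge n\ge\max\{p,64\}$, so Lemma 6 applies. Its parameters satisfy

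$$6m+1\le n,\qquad m\le\beta,\qquad 8\beta^3\le\Delta.\tag{11}$$

Also $N\ge(n/(448C_1))^2$ and $\tau\ge\Delta^{1/(2C_2)}$. For a suitable absolute $c_0>0$ and all large $n$, it follows that

$$1/\varepsilon=\tau^{2^{N-2}}\ge\Delta^{2^{c_0n^2}}.\tag{12}$$

### 5.1 The binary quadratic problem

Introduce a binary variable $x_{i,s}$ for each $i\in[m]$ and each sign $s\in\{+1,-1\}$. Collect these variables in vectors $x_+,x_-\in\{0,1\}^m$. For $a=(i,s)$ and $a'=(j,s')$, write $a\sim a'$ if $ij\in\mathcal F$. Let $d_a\le2m$ be the number of $a'$ with $a'\sim a$, and put $K=8m^2\beta$. The problem is

$$\min\Big\{-K(x_{1,+}-x_{1,-})^2\;\Big|\;x\in\{0,1\}^{2m},\ B(x_+-x_-)=0,\ \sum_{a'\sim a}x_{a'}\le d_a(1-x_a)\ \text{ for all }a\Big\}.$$

The inequalities are the usual aggregated form of the conflict constraints $x_ax_{a'}=0$; compare [5].

In the form (1), the problem has $6m$ nonnegative variables $x_a,v_a,w_a$ and the constraints

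$$B(x_+-x_-)=0,\qquad x_a+v_a=1,\qquad w_a+\sum_{a'\sim a}x_{a'}-d_av_a=0,\qquad x_av_a=0.\tag{13}$$

The polyhedron defined by the linear constraints is bounded. The choice $x=0$ is feasible, so $\zeta\le0$. By (11), the problem belongs to $\mathcal Q(n,\Delta)$.

### 5.2 Exactness and the eventual rate

We prove assertions (i) and (iii) of Theorem 1. The function $G\mapsto B^TB\bullet G+\sum_{ij\in\mathcal F}|G_{ij}|$ is continuous and positively homogeneous. By Lemma 6(i), it is positive on $\mathbb S^m_+\setminus\{O\}$. Compactness gives a constant $\kappa_0$ such that

$$\operatorname{tr}G\le\kappa_0\Big(B^TB\bullet G+\sum_{ij\in\mathcal F}|G_{ij}|\Big)\qquad(G\in\mathbb S^m_+).\tag{14}$$

Let $X$ be DNN with $H_0\bullet X=1$, and put $\theta=H_1\bullet X$. Write $X$ as the Gram matrix of vectors $\hat u_0,\hat x_a,\hat v_a,\hat w_a$. By (3), these vectors satisfy each linear equation in (13) up to a residual of norm at most $\sqrt\theta$, and $\langle\hat x_a,\hat v_a\rangle\le\theta$. Since $\langle\hat x_a,\hat v_a\rangle\ge0$,

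$$\|\hat x_a\|\le\|\hat x_a+\hat v_a\|\le1+\sqrt\theta .$$

Take the inner product of $\hat x_a$ with the residual of the third equation in (13). Using $\langle\hat x_a,\hat w_a\rangle\ge0$, we get

$$\sum_{a'\sim a}\langle\hat x_a,\hat x_{a'}\rangle\le2m\theta+(1+\sqrt\theta)\sqrt\theta.\tag{15}$$

Let $G$ be the Gram matrix of the vectors $\hat x_{i,+}-\hat x_{i,-}$. Then

$$B^TB\bullet G\le\theta,\qquad |G_{ij}|\le\sum_{s,s'}\langle\hat x_{i,s},\hat x_{j,s'}\rangle.$$

By (14) and (15), there is a $\kappa_1>0$ independent of $X$ such that

$$Q_0\bullet X=-KG_{11}\ge-\kappa_1(\theta+\sqrt\theta).$$

The case $\theta=0$ shows that $\eta\ge0$. Together with $\eta\le\zeta\le0$, this proves (i). For $\lambda\ge2\kappa_1$,

$$\eta(\lambda)\ge\min_{\theta\ge0}\Big(\frac\lambda2\theta-\kappa_1\sqrt\theta\Big)=-\frac{\kappa_1^2}{2\lambda},$$

which proves (iii). □

### 5.3 An almost feasible DNN matrix

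We prove assertion (ii) of Theorem 1. Set

$$G=\widetilde G/K,\qquad\mu=\frac1{2m},\qquad\gamma=\frac1{8m^2},\qquad\delta=\frac{2\varepsilon}K .$$

Then $|G_{ij}|\le\gamma$ for all $i,j$, and $2|G_{ij}|\le\delta$ for $ij\in\mathcal F$. Moreover, $\delta\le2\gamma$ and $4\gamma\le\mu\le1/4$.

Define a symmetric $m\times m$ matrix $\Gamma$ by $\Gamma_{ii}=\mu-\delta-G_{ii}$ and $\Gamma_{ij}=|G_{ij}|$ for $i\ne j$. Define a linear functional $\ell$ on polynomials in $x$ of degree at most two by

$$\ell(1)=1,\qquad\ell(x_{i,s})=\mu,\qquad\ell(x_{i,s}x_{j,s'})=\Gamma_{ij}+ss'G_{ij}.$$

Regard the slack variables as the affine functions

$$v_a=1-x_a,\qquad w_a=\sum_{a'\sim a}(1-x_a-x_{a'}).$$

Let $\widetilde X$ be the matrix with entries $\ell(ff')$, where $f$ and $f'$ range over $1,x_a,v_a,w_a$. We show that $\widetilde X$ is DNN.

*Positive semidefiniteness.* By Gershgorin's theorem,

$$\Gamma\succeq(\mu-\delta-m\gamma)I\succeq\frac\mu2I=\mu^2mI\succeq\mu^2J.$$

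The covariance matrix with entries $\ell(x_ax_{a'})-\mu^2$ equals

$$(\Gamma-\mu^2J)\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}+G\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

which is positive semidefinite. So $\ell$ is nonnegative on squares of affine functions, and $\widetilde X\succeq O$.

*Entrywise nonnegativity.* Let $a=(i,s)$ and $a'=(j,s')$. If $i=j$, then $\ell(x_ax_{a'})$ equals $\mu-\delta$ or $\mu-\delta-2G_{ii}$. If $i\ne j$, it equals $0$ or $2|G_{ij}|$. Hence

$$0\le\ell(x_ax_{a'})\le\begin{cases}\mu-\delta&\text{if }i=j,\\ \delta&\text{if }ij\in\mathcal F,\\ 2\gamma&\text{whenever }i\ne j.\end{cases}\tag{16}$$

Each of the functions $1,x_a,v_a,w_a$ is a sum of functions of two kinds: variables, and functions $1-f$, where $f$ is $0$, a variable, or a sum $x_a+x_{a'}$ with $a\sim a'$. It suffices to check products of these.

- A product of two variables is covered by (16).
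- For two functions of the second kind, $\ell((1-f)(1-f'))\ge1-4\mu\ge0$.
- For $x_{a''}(1-f)$ we need $\ell(x_{a''}f)\le\mu$. This is immediate from (16) unless $f=x_a+x_{a'}$. If $a''$ has the same first index as $a$ or $a'$, then (16) gives the bound $(\mu-\delta)+\delta=\mu$. Otherwise it gives $4\gamma\le\mu$.

*The objective value.* We have $H_0\bullet\widetilde X=1$. The second and third equations in (13) hold identically in $x$. For the first,

$$\ell\big(\|B(x_+-x_-)\|^2\big)=4B^TB\bullet G=0.$$

Since $\ell(x_av_a)=\delta$ for every $a$, we obtain

$$H_1\bullet\widetilde X=2m\delta\le\varepsilon,\qquad Q_0\bullet\widetilde X=-4KG_{11}=-4.$$

Thus $\eta(\lambda)\le-4+\lambda\varepsilon$ for $\lambda\ge0$. Assertion (ii) follows from (12) and the monotonicity of $\eta(\lambda)$. □

The matrix $\widetilde X$ satisfies the lifted linear equations exactly. The lower bound therefore persists if these equations are kept as constraints instead of being penalized. It also persists if each constraint $x_av_a=0$ receives its own multiplier: a bound above $-3$ requires one of these multipliers to exceed $1/\varepsilon$.

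### 5.4 The Lagrangian–CPP relaxation

We prove assertion (iv) of Theorem 1. Let $u=(x,v,w)\ge0$, and let $\theta$ be the value of the quadratic form of $H_1$ at $(1,u)$. For each $a$,

$$\min\{x_a,v_a\}\le\sqrt\theta,\qquad|x_a+v_a-1|\le\sqrt\theta .$$

So there is a binary vector $\bar x$ such that $(x,v)$ differs from $(\bar x,e-\bar x)$ by at most $2\sqrt\theta$ in each coordinate.

Suppose first that $\sqrt\theta\le1/(4n\Delta)$. Then $\bar x$ violates each linear constraint of the binary problem by at most $(1+2n\Delta)\sqrt\theta<1$. By integrality it is feasible. Since $\zeta=0$, we have $\bar x_{1,+}=\bar x_{1,-}$, and so $|x_{1,+}-x_{1,-}|\le4\sqrt\theta$.

If instead $\sqrt\theta>1/(4n\Delta)$, then $|x_{1,+}-x_{1,-}|\le1+\sqrt\theta\le5n\Delta\sqrt\theta$.

In both cases $K(x_{1,+}-x_{1,-})^2\le25n^2\Delta^3\theta$. By homogeneity and continuity, $Q_0+\lambda H_1$ is copositive for $\lambda\ge25n^2\Delta^3$. For these $\lambda$ we get $0\le\eta(\lambda,\mathbb C^*)\le\zeta=0$. This completes the proof of Theorem 1. □

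### 5.5 Linear matrix inequalities

We prove assertion (i) of Theorem 3. Consider the LMI

$$I-2m\beta\,e_1e_1^T+y_0B^TB+\sum_{ij\in\mathcal F}y_{ij}(e_ie_j^T+e_je_i^T)\succeq O.\tag{17}$$

By (11), its order is at most $n$ and its coefficients are integers of absolute value at most $\Delta$.

By Lemma 6(i), no nonzero positive semidefinite matrix is orthogonal to all the coefficient matrices of $y$. By the separation theorem, their span contains a positive definite matrix. Hence (17) is strictly feasible.

Take the inner product of (17) with $\widetilde G$. Since $\operatorname{tr}\widetilde G\le m\beta$, every solution satisfies

$$0\le-m\beta+2\varepsilon\sum_{ij\in\mathcal F}|y_{ij}|.$$

Therefore $\|y\|_1\ge1/\varepsilon$, and (12) gives the claim. □

## 6 Concluding remarks

For large $n$ and $\Delta\ge n^{C_0}$, the Lagrangian–DNN relaxation needs a parameter of size $\Delta^{2^{\Theta(n^2)}}$ in the worst case to come within 1 of the DNN bound. The same order describes the smallest solution of a feasible LMI in the worst case. Thus the convergence theorem of [8] admits no quantitative form with a top exponent $o(n^2)$. This remains so for linearly constrained binary problems with an exact DNN relaxation and error $O(1/\lambda)$.

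The result is asymptotic, and we have not tried to optimize the small constant $c_0$. The error in Theorem 1 is absolute. Relative to the objective coefficients, the proved error is at least $1/\Delta$, which is inverse polynomial in $n$ when $\Delta$ is a fixed power of $n$.

Our instances use $\Theta(n)$ linear constraints, including equations with coefficients of both signs. The theorem makes no claim about the four problem classes tested in [8], for which moderate parameters work well. It remains open how the worst-case parameter depends on the number of linear constraints when that number is $o(n)$.
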